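# How Far Ahead Can Linear Transformers Forecast In-Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models often beat Transformers at long-horizon time series forecasting. Zhou, Wang, Goel and Zhang proved that one layer of Linear Self-Attention (LSA) trails the linear predictor at one step, but their gap vanishes as the context length $n$ grows. We show that Chain-of-Thought (CoT) rollout has a gap that neither context nor depth removes. For Gaussian AR($p$) data, with fixed or random coefficients, we prove the following.

1. Every fixed LSA Transformer that adapts to its context has a critical horizon $\log n/\log\lambda$, where $\lambda>1$ is an algebraic integer determined by its weights. For a consistent network, the excess mean squared error jumps from $O(1/n)$ to more than $e^{n}$ within a bounded number of steps of this horizon. It then grows doubly exponentially.
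2. If the weights have $O(\log n)$ binary places, the explosion occurs within $O(\log n)$ steps, uniformly over depth, width and number of heads.
3. A network of this precision whose error stays bounded for that long is asymptotically a fixed linear model. In the architecture of Zhou et al., it predicts the mean.

The explosion is caused by rare trajectories. Masking the generated tokens extends the safe horizon from order $\log n$ to order $n$.

> "If something cannot go on forever, it will stop." — *Herbert Stein*

## 1 Introduction

The best-known evidence against Transformers in time series forecasting (TSF) concerns long horizons, where simple linear models outperform much larger networks [ZCZX23]. A representational explanation should identify something that a linear model can do and that attention cannot do at any size.

Zhou, Wang, Goel and Zhang [ZWGZ25] posed this problem for LSA on Hankel inputs and AR($p$) data. They proved a strictly positive one-step gap for a single layer, which disappears as $n\to\infty$. For deeper networks their bound is only shown to be nonnegative. For multi-step forecasts they proved that a stable linear recursion decays to the mean, and they used this to describe LSA under CoT.

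An LSA rollout, however, does not have fixed coefficients. It computes them from the Gram matrix of the context, and each forecast is written back into that context. A large forecast can therefore enlarge the coefficients that produce the next one. We determine the effect of this feedback at every depth. The result is a logarithmic limit on the horizon, which stable linear models do not have.

The main difficulty is cancellation. A deep network computes a complicated polynomial, its weights might be tuned to make the dangerous terms cancel along its own rollout, and its memory grows at every step. Some networks do cancel the feedback exactly. We identify them, and we show that in every other network a dominant term survives forever.

Our contributions are:

- We attach a growth rate $\lambda$ to each adaptive network and prove that its $h$-step forecast has degree $\Theta(\lambda^h)$ in the data (Section 3.1).
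- We prove a cutoff in the mean squared error at $h=\log n/\log\lambda+O(1)$ (Section 3.2).
- We prove a logarithmic barrier that is uniform over network size. Beyond it, finite-precision LSA has no advantage over a fixed linear model (Section 3.3).
- We identify inputs that trigger the failure and give a remedy (Section 3.4).

### 1.1 Related Work

**In-Context Forecasting.** LSA layers can run gradient descent on the context [VNR+23], and logarithmic depth suffices for accurate one-step prediction of linear dynamical systems [CZLZ25]. The strictly positive lower bounds in [CZLZ25, ZWGZ25] concern one layer and one step.

**Chain-of-Thought.** Error propagation in CoT for in-context regression is studied in [TP26, LZDZ26]. There the examples stay fixed while the model generates parameter estimates. In forecasting, the generated values become new examples.

**Polynomial Recursions.** The tendency of polynomial autoregressions to explode is classical [Ton90]. Hutzenthaler, Jentzen and Kloeden [HJK11] showed that doubly exponential growth on rare events destroys the moments of the Euler scheme, and our probabilistic mechanism is the same. The growth rate of the degree of an iterated map is its dynamical degree [BV99]. Computing it from weighted leading forms is an established technique; see Blanc and van Santen [BvS22]. Our new ingredients are a memory bound for Hankel Gram matrices and lower bounds on the surviving coefficients that are uniform in the horizon and, at finite precision, in the network.

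## 2 Preliminaries

**Notations.** For $w\in\mathbb R^p$, the companion matrix $\mathsf C(w)$ maps $X$ to $(X_2,\dots,X_p,w^\top X)$. We call $w$ *stable* if $\mathsf C(w)$ has spectral radius below one. Constants $c,C>0$ may change between lines and never depend on $n$ or $h$. Unless stated otherwise, they may depend on the network and the data distribution.

### 2.1 Time Series

**Definition 2.1 (Tasks).** A task $(\rho,\sigma)$ generates the stationary process
$$x_{t+1}=\rho^\top x_{t-p+1:t}+\varepsilon_{t+1},\qquad \varepsilon_t\overset{\rm i.i.d.}{\sim}\mathcal N(0,\sigma^2).$$
The task is drawn from an arbitrary prior on a compact set $\Theta$ on which $\rho$ is stable and $\sigma>0$. We write $\Gamma$ for the covariance of $p+1$ consecutive values given the task.

A point mass gives the setting of [ZWGZ25]. Other priors require learning in context.

The spectral densities of the tasks are bounded above and away from zero. Hence $\kappa_-I\preceq\operatorname{Cov}(x_{1:n}\mid\rho,\sigma)\preceq\kappa_+I$ for constants $\kappa_\pm>0$. It follows that any $k$ of the values satisfy
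$$\text{joint density}\ \ge\ (\kappa_-/\kappa_+)^{k/2}\times\text{density of }\mathcal N(0,\kappa_-I_k).\tag{1}$$

### 2.2 Transformer Architecture

For a sequence $x_{1:T}$, put $m=T-p$ and $X=x_{T-p+1:T}$. The Hankel matrix $H$ has context columns $x_{s:s+p}$ for $s=1,\dots,m$, followed by the query column $(X,0)$. Let $M=\operatorname{diag}(I_m,0)$ and $G=HMH^\top/m$.

**Definition 2.2 (LSA Transformer).** Set $Z_0=W_0H$ and
$$Z_\ell=Z_{\ell-1}+\frac1m\sum_iP_{\ell,i}\,Z_{\ell-1}MZ_{\ell-1}^\top\,Q_{\ell,i}\,Z_{\ell-1},\qquad \ell=1,\dots,L.$$
The forecast is the inner product of a readout vector $o$ with the last column of $Z_L$. The depth, width and number of heads are arbitrary.

The *label-slot architecture* of [ZWGZ25] has $W_0=I$, $o=e_{p+1}$ and one head. Definition 2.2 also allows a direct linear path from the query to the forecast, so it contains every $p$-lag linear model.

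### 2.3 In-Context Forecasting by Rollout

**Definition 2.3 (CoT rollout [ZWGZ25]).** Given $x_{1:n}$, let $\hat x_{n+h}$ be the network's forecast on $(x_{1:n},\hat x_{n+1},\dots,\hat x_{n+h-1})$. Its error is
$$\mathrm{MSE}(h)=\mathbb E(\hat x_{n+h}-x_{n+h})^2.$$

We write $x^{w}_{n+h}$ for the corresponding rollout of the linear predictor $w^\top X$. Given the task, $x^\rho_{n+h}$ is the Bayes forecast. Throughout, $n\ge3p+1$.

## 3 Main Results

We first describe the algebra of a rollout. We then derive the cutoff for a fixed network, the barrier for all networks, and the remedy. Complete proofs are in Appendices A–C.

### 3.1 Algebraic View

Let $v=x_{1:p}$ be the first window, and let $\xi_k=x_{T+1-k}$ be the value at lag $k$, with $\xi_k=0$ for $k>T$. The matrix $S=HMH^\top$ has first row $A=(A_0,\dots,A_p)$, where
$$A_j=\sum_{k>p}\xi_k\xi_{k-j},\qquad X=(\xi_p,\dots,\xi_1).\tag{2}$$
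Its other entries are determined by symmetry and by $S_{i+1,j+1}=S_{ij}+X_iX_j-v_iv_j$. Thus $S$ is a linear function $S(A,XX^\top-vv^\top)$.

**Lemma 3.1 (Polynomial form).** The forecast equals $f(G)^\top X$ for a polynomial map $f$ of degree at most $(3^L-1)/2$ that does not depend on $T$. In the label-slot architecture, $f(0)=0$.

**Definition 3.2 (Symbol).** The *symbol* of the network is the polynomial
$$Y(A,X,v)=f\big(S(A,XX^\top-vv^\top)\big)^\top X.$$
Through (2), it is also a formal series in $\xi_1,\xi_2,\dots$ with coefficients in $\mathbb R[v]$. Let $D$ be its degree in $\xi$. The network is *adaptive* if $D>1$ and *static* otherwise.

**Proposition 3.3 (Growth rate).**

(a) A static network has $Y=(f(0)+g(v))^\top X$ with $g$ homogeneous quadratic. If $f(\Gamma)\ne f(0)$ for some task, the network is adaptive.

(b) For an adaptive network there is a unique $\lambda>1$ such that
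$$\max_e\sum_ke_k\lambda^{-k}=1,$$
where $\xi^e$ ranges over the monomials of $Y$. Every maximizer uses only lags $k\le2p+1$, so $\lambda$ is an algebraic integer. Moreover,
$$3^{1/(2p+1)}\le D^{1/(2p+1)}\le\lambda\le3^L.$$

(c) In the label-slot architecture, $\lambda=3^L$ for almost every choice of weights.

**Proposition 3.4 (No cancellation).** For every adaptive network, the polynomial $x_{1:n}\mapsto\hat x_{n+h}$ has degree between $\lambda^h$ and $C\lambda^h$.

*Proofs deferred to Appendix A.* For a fixed network, $G\to\Gamma$ as $n\to\infty$, so its long-context coefficients are $f(\Gamma)$. By part (a), any network whose attention layers contribute to this limit is adaptive.

> **Takeaway 1: Feedback cannot be tuned away.** If attention contributes to the long-context forecast, the degree of the rollout grows exponentially, whatever the weights are.

### 3.2 A Sharp Cutoff in the Horizon (Core Result)

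**Theorem 3.5 (Cutoff).** Fix an adaptive network with arbitrary real weights, and put $h^*=\log n/\log\lambda$. There is a constant $C$ such that the following hold for all large $n$.

(a) If $f(\Gamma)$ is stable for every task in $\Theta$, then
$$\sum_{1\le h\le h^*-C}\mathbb E\big(\hat x_{n+h}-x^{f(\Gamma)}_{n+h}\big)^2\le\frac Cn.$$

(b) For every $h\ge h^*+C$,
$$\tfrac12\,\lambda^h\log(\lambda^h/n)\ \le\ \log\mathrm{MSE}(h)\ \le\ C\lambda^h\log(\lambda^h/n).$$
In particular, $\mathrm{MSE}(h)\ge e^n$.

**What this says.** Suppose that the network is consistent, meaning $f(\Gamma)=\rho$. Until step $h^*-C$, its total excess error over the Bayes forecast is $O(1/n)$. At step $h^*+C$, its error exceeds $e^n$. For generic label-slot weights, $h^*=(\log_3n)/L$, so depth shortens the horizon.

*Proof Sketch.* After rescaling the data by $\sqrt n$, the forecast has degree of order $\lambda^h$. We show that a monomial of degree at least $\lambda^h$ has coefficient at least $e^{-C\lambda^h}$. A few observations of size $R\sqrt n$ then produce a forecast of size $(R/C)^{\lambda^h}$, and they occur with probability at least $e^{-CR^2n}$. The gain exceeds the cost once $\lambda^h$ is a large multiple of $n$. When $\lambda^h$ is a small multiple of $n$, a matching growth bound makes all such events negligible. See Appendix B. ∎

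> **Takeaway 2: The mean squared error explodes.** The collapse to the mean described in [ZWGZ25] fails in mean square for every adaptive network. Doubling the context postpones the explosion by only a bounded number of steps.

### 3.3 A Barrier for Networks of Every Size

The constants in Theorem 3.5 depend on the network, which leaves open whether a network tailored to $n$ could do better. Say that a network has *precision $q$* if all its weights are integer multiples of $1/q$, for an integer $q\ge1$. The weights may be arbitrarily large.

**Theorem 3.6 (Uniform barrier).** There is a constant $C_*$, depending only on $p$ and $\kappa_\pm$, such that every adaptive network of precision $q$ satisfies
$$\mathrm{MSE}(h)\ge\exp\big(3^{h/(2p+1)}\big)\qquad\text{for all }h\ge C_*\log(nq).$$

**Corollary 3.7 (Stable networks are linear).** For each $n$, take a network of any size, with precision $q_n$ and polynomial map $f_n$. Suppose that
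$$\sup_n\ \max_{h\le\lceil C_*\log(nq_n)\rceil}\mathrm{MSE}(h)<\infty.$$
Then, with $w_n=f_n(0)$,
$$\mathbb E\big(\hat x_{n+h}-x^{w_n}_{n+h}\big)^2\to0\qquad\text{for every fixed }h.$$
In the label-slot architecture, $w_n=0$ and $\liminf_n\inf_{h\ge1}\mathrm{MSE}(h)\ge\mathbb Ex_1^2$.

*Proofs deferred to Appendix C.* The vector $w_n$ does not depend on the task. Stability therefore costs a constant already at the first step. The limiting excess over the task-aware Bayes forecast is at least
$$\kappa_-\,\mathbb E\|\rho-\mathbb E\rho\|^2.$$
In the label-slot architecture it is the entire predictable variance $\mathbb E(\rho^\top X)^2$, even for a single known task.

**Remark 3.8 (The logarithm is necessary).** The gradient-descent networks of [VNR+23] have $f(\Gamma)=\rho-(I-\eta\Gamma_p)^L\rho$, where $\Gamma_p$ is the leading $p\times p$ block of $\Gamma$. Fix a small rational $\eta>0$ and a large $L$. By Theorem 3.5(a), this network stays within any prescribed error of the Bayes forecast for $c\log n$ steps, where $c$ depends on that error.

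> **Takeaway 3: A non-vanishing gap at every depth.** At precision $q=\mathrm{poly}(n)$, an LSA Transformer cannot both learn from its context and keep a bounded error for $C\log n$ steps.

### 3.4 Cause and Remedy

**Proposition 3.9 (A few outliers suffice).** Fix an adaptive network.

(a) Fix $x_{p+1:n-2p-1}$ arbitrarily. Draw the other $3p+1$ observations independently and uniformly from $[-R\sqrt n,R\sqrt n]$, where $R\ge1$. For each $h\ge 1$, with probability at least $1/2$,
$$|\hat x_{n+h}|\ge(R/C)^{\lambda^h}.$$
Here $C$ depends only on the network.

(b) Suppose instead that the data form a stationary stable AR($p$) process whose i.i.d. innovations are centered, have finite variance, and have density at least $c(1+|\varepsilon|)^{-\alpha}$ for some $\alpha$. Then, for all large $n$ and all $h\ge1$,
$$\mathbb P\big(|\hat x_{n+h}|\ge e^{\lambda^h}\big)\ge n^{-C}.$$

Part (b) covers Student-$t$ innovations of finite variance, for which the failure has at least inverse-polynomial probability.

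**Proposition 3.10 (Masking generated tokens).** Modify the rollout so that only the observed columns serve as context, which keeps $G$ fixed. If $f(\Gamma)$ is stable for every task, then the bound of Theorem 3.5(a) holds with the sum extended to all $h\le cn$.

*Proofs deferred to Appendix B.*

## 4 Numerical Illustration

Simulation is unlikely to sample the events responsible for the explosion, so we give an explicit lower bound instead. For AR(1) data with variance $\gamma_0$, the consistent network constructed in [ZWGZ25] is
$$\hat x_{T+1}=\frac{x_T}{\gamma_0(T-1)}\sum_{s<T}x_sx_{s+1}.$$
Its dominant monomial is $\xi_1^2\xi_2$, so $\lambda=1+\sqrt2$.

Order monomials lexicographically, starting from $x_n$. The leading term $U_h$ of $\hat x_{n+h}$ satisfies $U_h=U_{h-1}^2U_{h-2}/(\gamma_0m_h)$, where $m_h=n+h-2$. Its monomial is $x_n^{\pi_h}x_{n-1}^{\pi_{h-1}}$, where $\pi_0=1$, $\pi_1=2$ and $\pi_h=2\pi_{h-1}+\pi_{h-2}$. With $d=\pi_h+\pi_{h-1}$, its coefficient is at least $(\gamma_0m_h)^{-(d-1)/2}$.

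Passing to the independent variables $(x_1,\varepsilon_2,\dots,\varepsilon_n)$ preserves the leading term. Fact (F3) in Appendix D then gives
$$\frac{\mathbb E\hat x_{n+h}^2}{\gamma_0}\ \ge\ \Big(\frac{1-\rho^2}{m_h}\Big)^{d}\,\pi_h!\,\pi_{h-1}!.$$
For $\rho=1/2$, this yields the following values.

| Context $n$ | Horizon $h$ | Degree $d$ | $\mathbb E\hat x_{n+h}^2/\gamma_0$ exceeds |
|---|---|---|---|
| 10 | 6 | 239 | $10^{90}$ |
| 100 | 8 | 1393 | $10^{400}$ |
| 1000 | 10 | 8119 | $10^{650}$ |

The error of the linear forecast never exceeds $\gamma_0$.

## 5 Discussion

**Expected and Typical Error.** Our results concern expected squared error, the criterion of [ZWGZ25]. Under the hypothesis of Theorem 3.5(a), the proof also shows that a rollout follows its linear limit for $cn$ steps with probability at least $1-Ce^{-cn}$. A Gaussian test set will therefore usually show decay to the mean.

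**Architectural Considerations.** The mechanism needs a forecast that grows faster than linearly in its inputs and is fed back into them. A fixed attention-only softmax network has output bounded by a constant times its largest input, so its rollouts grow at most exponentially. Direct multi-step prediction has no feedback. Our lower bounds apply to neither design, and they do not cover normalization layers.

**What Remains Open.** Theorem 3.5 allows arbitrary real weights but fixes them as $n$ grows. Theorem 3.6 lets the network vary with $n$ but pays for its precision. We have not proved an $O(\log n)$ barrier for real weights that vary with $n$ at unlimited precision.

## 6 Conclusion

The attention layers that let an LSA Transformer learn from a series also make it react to its own forecasts. This feedback limits every fixed adaptive network to $\log n/\log\lambda+O(1)$ steps in mean square. At polynomial precision, networks of any size that remain stable beyond a logarithmic horizon reduce asymptotically to linear models.

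# Appendix

**Roadmap.** Appendix A proves the algebraic results. Appendix B proves the cutoff and the results of Section 3.4. Appendix C proves the uniform barrier. Appendix D states the standard facts (F1)–(F4).

## A The Algebra of Rollouts

### A.1 Polynomial Form

*Proof of Lemma 3.1.* By induction, $Z_\ell=W_\ell H$, where
$$W_\ell=W_{\ell-1}+\sum_iP_{\ell,i}W_{\ell-1}GW_{\ell-1}^\top Q_{\ell,i}W_{\ell-1}.$$
Take $f(G)^\top$ to be the first $p$ entries of $o^\top W_L$. The degree in $G$ satisfies $\deg W_\ell\le3\deg W_{\ell-1}+1$. At $G=0$ we have $W_L=W_0$, which gives the last claim. ∎

The same induction shows that each term of degree $k$ in $f$ contains $4k+2$ weights as factors. Hence:
$$\text{at precision }q,\text{ the coefficients of degree }k\ge1\text{ in }f\text{ lie in }q^{-6k}\mathbb Z.\tag{3}$$

Let $Y_k$ be the part of $Y$ that comes from degree $k$ in $f$. It has total degree $2k+1$ in $(\xi,v)$. Let $K$ be the largest $k$ with $Y_k\neq0$, and put $Y_\tau=\sum_k\tau^kY_k$. The forecast on a sequence with $m$ context columns is $Y_{1/m}$. The monomials of $Y_\tau$ are the same for all $\tau>0$.

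### A.2 Leading Forms Have Short Memory

For $\mu>1$, give $\xi_k$ the weight $\mu^{-k}$ and give $v$ weight zero. The weight of a monomial is the sum of the weights of its factors.

Consider an infinite sequence of distinct $\xi$-monomials of bounded degree. It has a subsequence of constant degree whose sorted lists of lags are coordinatewise nondecreasing. The weights along this subsequence strictly decrease. Therefore every nonempty set of $\xi$-monomials of bounded degree has a largest weight, attained by finitely many members.

For a nonzero series $F$ of bounded degree, let $\operatorname{wt}F$ be this largest weight, and set $\operatorname{wt}0=-\infty$. The terms of largest weight make up the *leading form*. Leading forms multiply, so weights add under products.

**Lemma A.1 (Memory bound).** A nonzero polynomial $F(A,X,v)$ gives a nonzero series under (2). For every $\mu>1$, its leading form involves only $\xi_1,\dots,\xi_{2p+1}$ and $v$.

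*Proof.* For $k>p$, let $\delta_k=\xi_k\,\partial/\partial\xi_k$. Then
$$\delta_kA_j=\xi_k\xi_{k-j}+\xi_k\xi_{k+j},\qquad\operatorname{wt}(\delta_kA_j)=\mu^{-k}+\mu^{-k}\mu^j.$$
For a set $J$ of $p+1$ lags larger than $p$, put $\Delta_J=\det(\delta_kA_j)_{k\in J,\,0\le j\le p}$. The term of this determinant indexed by a bijection $k\mapsto j(k)$ has weight
$$\sum_{k\in J}\mu^{-k}+\sum_{k\in J}\mu^{-k}\mu^{j(k)}.$$
By the strict rearrangement inequality, exactly one bijection maximizes this expression. So $\Delta_J\ne0$, and its weight is that maximum. Replacing an element of $J$ by a larger lag strictly lowers the maximum.

Let $I=\{p+1,\dots,2p+1\}$. The leading term of $\Delta_I$ survives when all variables of lag above $2p+1$ are set to zero. After this substitution, $(X,A)$ has a nonzero Jacobian with respect to $\xi_1,\dots,\xi_{2p+1}$. Its components are therefore algebraically independent, which proves the first claim.

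For $k>p$, the chain rule gives $\delta_kF=\sum_j(\delta_kA_j)\,\partial F/\partial A_j$. Fix $k>2p+1$. The matrix with rows $(\delta_iA_0,\dots,\delta_iA_p,\delta_iF)$, for $i\in I\cup\{k\}$, is thus singular. Expanding along its last column gives
$$\Delta_I\,\delta_kF=\sum_{i\in I}\pm\Delta_{(I\setminus\{i\})\cup\{k\}}\,\delta_iF.$$
Each determinant on the right has smaller weight than $\Delta_I$, and $\operatorname{wt}(\delta_iF)\le\operatorname{wt}F$. Hence $\operatorname{wt}(\delta_kF)<\operatorname{wt}F$. Since $\delta_k$ multiplies each monomial by its exponent of $\xi_k$, no leading monomial contains $\xi_k$. ∎

In particular, $D$ is the degree of $Y(A,X,v)$ when $A$ counts twice, $X$ counts once and $v$ does not count. The next lemma shows that $D$ also controls the dependence on $v$.

**Lemma A.2.** If $Y\ne0$, then $K\le D$.

*Proof.* Treat $A,X,v$ as independent variables, and put $\mathsf R=X\cdot\nabla_v$ and $\mathsf L=v\cdot\nabla_X$. The derivation $\mathsf R+\mathsf L$ annihilates $A$ and $XX^\top-vv^\top$, and it exchanges $X$ and $v$. Therefore
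$$(\mathsf R+\mathsf L)^2Y=Y.$$

This identity also holds for each nonzero component of $Y$ of fixed degree $a$ in $A$ and fixed total degree in $(X,v)$. Let $F$ be the part of such a component with the largest degree in $X$, and let $(i,j)$ be its degrees in $(X,v)$. Comparing terms of degree $i+2$ in $X$ gives $\mathsf R^2F=0$.

Use the inner product in which monomials $z^e$ are orthogonal with squared norm $e!$. Then $\mathsf R$ and $\mathsf L$ are adjoint. Since $\mathsf L\mathsf R-\mathsf R\mathsf L=v\cdot\nabla_v-X\cdot\nabla_X$, every $F$ of bidegree $(i,j)$ satisfies
$$\|\mathsf RF\|^2=\|\mathsf LF\|^2+(j-i)\|F\|^2.$$
So $\mathsf R$ is injective in bidegree $(i,j)$ when $j>i$. Applying this twice shows that $\mathsf R^2F=0$ forces $j\le i+2$.

The symbol is odd in $X$ and even in $v$, so in fact $j\le i+1$. The total degree of the component is therefore
$$2a+i+j\le2(2a+i)+1\le2D+1.\qquad∎$$

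*Proof of Proposition 3.3.* (a) Every monomial of $Y$ has odd degree in $X$. If $D\le1$, then $Y$ is linear in $X$ and independent of $A$, and Lemma A.2 gives the stated form. At $v=0$, the part of $Y$ that is linear in $X$ is $f(S(A,0))^\top X$. The matrix $S(A,0)$ ranges over all symmetric Toeplitz matrices. So a static network has $f(\Gamma)=f(0)$.

(b) By Lemma A.1, $\operatorname{wt}Y$ is a maximum over the finitely many monomials with lags at most $2p+1$. It is therefore continuous and strictly decreasing in $\mu$. Applying the lemma to the part of $Y$ of degree $D$ shows that one of these monomials has degree $D$. Hence
$$D\mu^{-(2p+1)}\le\operatorname{wt}Y\le D/\mu.$$
The claims follow because $D$ is odd and $1<D\le3^L$.

(c) The coefficient of $\xi_1^{3^L}$ at $v=0$ is a polynomial in the weights, and $\lambda=3^L$ wherever it is nonzero. It suffices to find one such choice of weights. Take $P_\ell=e_{p+1}e_{p+1}^\top$ and $Q_\ell=e_{p+1}(e_p+e_{p+1})^\top$, and let $\xi_1$ be the only nonzero input.

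The label $a$ of the last context column and the label $y$ of the query start at $(\xi_1,0)$. Each layer maps them to $(a+a^3/m,\ y+a^2(\xi_1+y)/m)$. After $L$ layers, $y$ has degree $3^L$. ∎

### A.3 Propagation Through the Rollout

From now on the network is adaptive and $\mu=\lambda$. Let $\Phi_\tau$ be the leading form of $Y_\tau$, and let $r\le2p+1$ be the largest lag in it. Its monomials have weight one. Each has degree at least two in $\xi$, because a single factor has weight at most $1/\lambda$.

For positive numbers $\tau_1,\tau_2,\dots$ and data $u\in\mathbb R^n$, define
$$y_t=Y_{\tau_t}(y_{t-1},y_{t-2},\dots;u_{1:p}),\qquad t\ge1.\tag{4}$$
Here $y_s=u_{n+s}$ for $-n<s\le0$, and $y_s=0$ for $s\le-n$. Put $m_t=n+t-1-p$. We use (4) in two ways:

- With $u=x_{1:n}$ and $\tau_t=1/m_t$, we have $y_t=\hat x_{n+t}$.
- With $u=x_{1:n}/\sqrt n$ and $\tau_t=n/m_t\in[1/t,3/2]$, we have $y_t=\hat x_{n+t}/\sqrt n$.

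Give $u_s$ the weight $\lambda^{s-n}$ for $s>p$, and give $v=u_{1:p}$ weight zero.

**Lemma A.3 (The leading form survives).** The polynomial $y_t$ has weight exactly $\lambda^t$. Its leading form $U_t$ satisfies
$$U_t=\Phi_{\tau_t}(U_{t-1},\dots,U_{t-r};v),\qquad U_s=u_{n+s}\quad(-r<s\le0).$$
Every monomial of $U_t$ has degree at least $\lambda^t$ and involves only $u_{1:p}$ and $u_{n-2p:n}$.

*Proof.* We also prove by induction that $U_t,\dots,U_{t-r+1}$ and the entries of $v$ are algebraically independent. This holds at $t=0$ because $n\ge3p+1$.

In (4), the argument at lag $k$ has weight at most $\lambda^{t-k}$, with equality for $k\le r$. Thus non-leading monomials of $Y$ contribute weight below $\lambda^t$. The part of weight $\lambda^t$ is $\Phi_{\tau_t}(U_{t-1},\dots,U_{t-r};v)$, which is nonzero by algebraic independence.

Since $\Phi_{\tau_t}$ involves $\xi_r$, the element $U_{t-r}$ is algebraic over $\mathbb R(U_t,\dots,U_{t-r+1},v)$. This field therefore has transcendence degree $r+p$, which completes the induction. The degree bound holds because no variable has weight above one. ∎

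**Lemma A.4 (Growth bound).** There is a constant $\beta\ge1$, depending only on the network, such that
$$|y_t|\le(2+\|u\|)^{\beta\lambda^t}$$
whenever all $\tau_s\le3/2$. In particular, $\deg y_t\le\beta\lambda^t$.

*Proof.* Put $B=2+\|u\|$. Regard the right side of (4) as a polynomial in the earlier forecasts $\xi_1,\dots,\xi_{t-1}$, with the data as constants. For each of $A_j$, $X_i$ and $v_i$, the absolute values of the coefficients sum to at most $tB^2$. For the whole polynomial they therefore sum to at most $(tB)^{C_0}$, for a constant $C_0$.

Each monomial of this polynomial divides a monomial of $Y$. The non-leading monomials of $Y$ have a largest weight, which is below one. Proper divisors of leading monomials have weight at most $1-\lambda^{-2p-1}$. So there is $\eta>0$ such that each monomial either is leading or has weight at most $1-\eta$. The coefficients of the leading monomials come only from $\Phi_{\tau_t}$. After enlarging $C_0$, their absolute values sum to at most $B^{C_0}$.

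Set $\gamma=C_0+1$. We prove by induction that $|y_t|\le B^{\beta\lambda^t-\gamma}$ for $t\ge1$. Leading monomials have degree at least two, so they contribute at most
$$B^{C_0+\beta\lambda^t-2\gamma}\le\tfrac12B^{\beta\lambda^t-\gamma}.$$
The other monomials contribute at most $(tB)^{C_0}B^{\beta(1-\eta)\lambda^t}$. This obeys the same bound if
$$\beta\eta\lambda^t\ge\gamma+1+C_0(1+\log_2t)\qquad\text{for all }t\ge1,$$
which holds for large $\beta$. ∎

Lemmas A.3 and A.4 prove Proposition 3.4.

## B The Cutoff

In this appendix, $u=x_{1:n}/\sqrt n$ and $\tau_t=n/m_t$. For a polynomial $F$, let $\|F\|_\infty$ be its maximum modulus on the complex unit polydisc.

### B.1 Above the Critical Horizon

**Lemma B.1 (The surviving term is not too small).** Some coefficient of $U_h$ has absolute value at least $e^{-C\lambda^h}$.

*Proof.* Define
$$\Psi_s(z_1,\dots,z_r,v)=\big(\Phi_{\tau_s}(z;v),z_1,\dots,z_{r-1},v\big).$$
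Put $F_h=z_1$ and $F_{s-1}=F_s\circ\Psi_s$, so that $F_0=U_h$. Lemmas A.3 and A.4, applied to the sequence $\tau_{s+1},\tau_{s+2},\dots$, give $\deg F_s\le\beta\lambda^{h-s}$.

The Jacobian determinant of $\Psi_s$ is $\pm\partial\Phi_{\tau_s}/\partial z_r$. Since $\tau_s\ge1/s$, it has a coefficient of size at least $cs^{-K}$. By (F1), it has at least that modulus at some point of the unit polydisc.

On the polydisc of radius two, $\Psi_s$ and its first two derivatives are bounded uniformly in $s$ and $n$. By the quantitative inverse function theorem, the image of this polydisc contains a polydisc of radius $cs^{-2K}$ whose center has norm at most $C$. Applying (F1) to $F_s$ and then to $F_{s-1}$ gives
$$\|F_s\|_\infty\le(Cs^{2K})^{\deg F_s}\,2^{\deg F_{s-1}}\,\|F_{s-1}\|_\infty\le(2s)^{C\lambda^{h-s}}\|F_{s-1}\|_\infty.$$
Multiply these inequalities. Since $\|F_h\|_\infty=1$ and $\sum_s\lambda^{-s}\log(2s)<\infty$, we get $\|U_h\|_\infty\ge e^{-C\lambda^h}$. Finally, $U_h$ has at most $(1+\beta\lambda^h)^{3p+1}$ monomials. ∎

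*Proof of Proposition 3.9(a).* Take the monomial of $U_h$ from Lemma B.1. Fixing the middle variables does not change its coefficient in $y_h$. Indeed, multiplying it by any nonconstant monomial in the middle variables gives weight above $\lambda^h$, and no such term occurs in $y_h$.

Rescale the remaining $N=3p+1$ variables from $[-R,R]$ to $[-1,1]$. The resulting polynomial has degree at most $\beta\lambda^h$ and a coefficient of size at least $e^{-C\lambda^h}R^{\lambda^h}$. By (F1), its supremum on the cube is at least $(R/C)^{\lambda^h}$. By (F2), after enlarging $C$, the same bound holds on at least half of the cube. ∎

*Proof of Theorem 3.5(b).* Under $\mathcal N(0,\kappa_-I_n)$, the $N$ outer coordinates are independent of the middle ones. On $[-R\sqrt n,R\sqrt n]^N$, their density is at least $e^{-CR^2n}$. By (1) and Proposition 3.9(a),
$$\mathbb E\hat x_{n+h}^2\ge e^{-CR^2n}(R/C)^{2\lambda^h}.$$
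For $h\ge h^*$, take $R^2=\lambda^h/n$. This gives
$$\log\mathbb E\hat x_{n+h}^2\ge\lambda^h\big(\log(\lambda^h/n)-C\big).$$
In the other direction, Lemma A.4 and (F4) give, for every $h$,
$$\big(\mathbb E\hat x_{n+h}^4\big)^{1/2}\le n\,(2+\lambda^h/n)^{C\lambda^h}.\tag{5}$$
Both claims now follow from
$$\tfrac12\mathbb E\hat x_{n+h}^2-\kappa_+\le\mathrm{MSE}(h)\le2\mathbb E\hat x_{n+h}^2+2\kappa_+.\tag{6}$$
∎

*Proof of Proposition 3.9(b).* Fix $R=eC$, with $C$ from part (a). The joint density of the data is the stationary density of $x_{1:p}$ times the innovation densities at times $p+1,\dots,n$.

Restrict the first $p$ middle entries to $[-1,1]$ and the last $p$ middle entries to $[-B,B]$, for a large constant $B$. On the cube in part (a), each innovation factor that involves an outer entry is then at least $n^{-C}$. There are $3p+1$ such factors. The density of $x_{1:p}$ has the same lower bound, as one sees by conditioning on a bounded preceding window.

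The remaining factors form the transition density of the middle block from its first $p$ entries. Their integral over the restricted set is at least a positive constant, by stability and Chebyshev's inequality. Part (a) and Fubini's theorem finish the proof. ∎

### B.2 Below the Critical Horizon

*Proof of Theorem 3.5(a).* Condition on the task and write $w=f(\Gamma)$. There is a norm in which $\mathsf C(w)$ and all nearby companion matrices are strict contractions. By compactness of $\Theta$, there are uniform constants $\epsilon_0>0$ and $\theta\in(0,1)$ with the following property: any product of $t$ companion matrices, whose coefficient vectors all lie within $\epsilon_0$ of $w$, has norm at most $C\theta^t$.

Let $X^{(t)}$ and $G_t$ be the query window and the Gram matrix after $t$ forecasts. Then $X^{(t+1)}=\mathsf C(f(G_t))X^{(t)}$. For a small $\epsilon>0$, define
$$\Omega=\{\|G_0-\Gamma\|\le\epsilon,\ \|X^{(0)}\|^2\le\epsilon n\}.$$
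By (F4), $\mathbb P(\Omega^c)\le Ce^{-cn}$.

*On $\Omega$.* Let $t\le\epsilon n$, and suppose that $\|f(G_s)-w\|\le\epsilon_0$ for all $s<t$. Then $\|X^{(s)}\|\le C\theta^s\|X^{(0)}\|$ for $s\le t$. The squared norms of the new columns therefore sum to at most $C\|X^{(0)}\|^2$, and
$$\|G_t-\Gamma\|\le\|G_0-\Gamma\|+C\,\frac{\|X^{(0)}\|^2+t}{n}=:b_t\le C\epsilon.$$
For small $\epsilon$, this gives $\|f(G_t)-w\|\le\epsilon_0$. By induction the bounds hold for all $t\le\epsilon n$.

Telescoping gives
$$X^{(t)}-\mathsf C(w)^tX^{(0)}=\sum_{s<t}\mathsf C(w)^{t-1-s}\big(\mathsf C(f(G_s))-\mathsf C(w)\big)X^{(s)}.$$
The right side has norm at most $Ct\theta^tb_t\|X^{(0)}\|$. By (F4) and Cauchy–Schwarz, its squared norm has expectation at most $Ct^4\theta^{2t}/n$ on $\Omega$. The sum over $t$ is $O(1/n)$.

*On $\Omega^c$.* The linear rollout has bounded fourth moments. For $\lambda^t\le n$, inequality (5) and Cauchy–Schwarz bound the contribution at step $t$ by $Cn\exp(C\lambda^t-cn)$. If $t\le h^*-C'$ with $C'$ large, this is exponentially small in $n$. Summing over $t$ and averaging over the task completes the proof. ∎

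*Proof of Proposition 3.10.* Now $X^{(t)}=\mathsf C(f(G_0))^tX^{(0)}$. The argument on $\Omega$ applies with $G_t=G_0$. For all data, $|\hat x_{n+t}|\le\sqrt n\,(2+\|u\|)^{Ct}$. For $t\le n$, the contribution of $\Omega^c$ is therefore at most $Cn\exp(Ct-cn)$. This is exponentially small when $t$ is at most a small multiple of $n$. ∎

## C The Uniform Barrier

The constant in Lemma B.1 depends on the network. We replace that lemma by an arithmetic argument.

*Proof of Theorem 3.6.* Use (4) with $u=x_{1:n}$ and $\tau_s=1/m_s$. Put $\lambda_0=3^{1/(2p+1)}\le\lambda$.

**Step 1: Choose a monomial.** Let $x^e$ be a monomial of $U_h$ of largest total degree $d$, and let $a\ne0$ be its coefficient. By Lemma A.3, $d\ge\lambda^h$ and $x^e$ involves at most $N=3p+1$ variables.

This monomial divides no other monomial of $\hat x_{n+h}$. Any such multiple would have weight at least $\lambda^h$, so it would belong to $U_h$, and it would have degree above $d$.

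**Step 2: Bound its denominator.** Put $\omega_s=1/(q^6m_s)$. By (3), $\Phi_{\tau_s}$ is a polynomial with integer coefficients in $(\xi,v,\omega_s)$. Its terms of degree $2k+1$ in $(\xi,v)$ carry the factor $\omega_s^k$, where $1\le k\le K$.

Run the recursion of Lemma A.3 with the $\omega_s$ as indeterminates. By induction, the coefficient of $x^e$ in $U_h$ is an integer polynomial in $\omega_1,\dots,\omega_h$ that is homogeneous of degree $(d-1)/2$. In particular, its degree in each $\omega_s$ is at most $d$.

There is a second bound on this degree. The degree of $U_t$ in $\omega_s$ is zero for $t<s$ and at most $K$ for $t=s$. Every monomial of $\Phi$ has weight one, so induction bounds this degree by $K\lambda^{t-s}$ for all $t\ge s$. By Lemma A.2 and Proposition 3.3(b), $K\le D\le\lambda^{2p+1}$. Since $d\ge\lambda^h$, the coefficient has degree at most $d\nu_s$ in $\omega_s$, where
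$$\nu_s=\min\{1,\lambda_0^{\,2p+1-s}\}.$$
Clearing denominators turns $a$ into a nonzero integer. Using $m_s\le ns$, we obtain
$$|a|\ge\prod_{s\ge1}(q^6ns)^{-d\nu_s}\ge(nq)^{-C_pd},$$
where $C_p$ depends only on $p$.

**Step 3: Bound the second moment.** We have $e!\ge d!/N^d\ge(d/3N)^d$. By (1) and (F3),
$$\mathbb E\hat x_{n+h}^2\ge\Big(\frac{\kappa_-}{\kappa_+}\Big)^{n/2}\left(\frac{\kappa_-\,d}{3N(nq)^{2C_p}}\right)^{d}.$$
If $h\ge C_*\log(nq)$, then $d\ge\lambda_0^h\ge(nq)^{C_*\log\lambda_0}$. For $C_*$ large in terms of $p$ and $\kappa_\pm$, the right side is at least $\exp(2d)$. Then (6) gives $\mathrm{MSE}(h)\ge\exp(d)\ge\exp(\lambda_0^h)$. ∎

*Proof of Corollary 3.7.* By Theorem 3.6, the networks are static for all large $n$. By Proposition 3.3(a), the coefficient vector used at step $t$ is
$$w_n+\frac{m_1}{m_t}\,g_n(v),$$
where $g_n$ is homogeneous quadratic and absorbs the factor $1/m_1$.

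By (1), the density of $(v,X)$ is at least a constant times that of $\mathcal N(0,\kappa_-I_{2p})$. The bound on $\mathrm{MSE}(1)$ therefore makes $(w_n,g_n)$ a bounded sequence in a finite-dimensional space. Let $(w,g)$ be any subsequential limit.

For fixed $t\ge p$, the state $X^{(t)}$ consists of forecasts. As a polynomial in $(v,X)$, it converges coefficientwise along the subsequence to $\mathsf C(w+g(v))^tX$. The assumed error bound thus gives
$$\sup_{t\ge p}\ \mathbb E_{v\sim\mathcal N(0,\kappa_-I_p)}\big\|\mathsf C(w+g(v))^t\big\|_F^2<\infty.$$
Hence $\mathsf C(w+g(v))$ has spectral radius at most one for almost every $v$.

Up to sign, the entries of $w+g(v)$ are the coefficients of the characteristic polynomial of this matrix. They are therefore bounded by $2^p$. A bounded homogeneous quadratic is zero, so $g=0$. It follows that $g_n\to0$. Since $(v,X)$ has uniformly bounded moments of every order, this proves the first claim.

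In the label-slot architecture $w_n=0$, so $\mathrm{MSE}(h)\to\mathbb Ex_1^2$ for each fixed $h$. For large $h$, even the task-aware Bayes risk approaches $\mathbb Ex_1^2$, uniformly in $n$. Together these give the second claim. ∎

## D Auxiliary Lemmas

In (F1)–(F3), $F$ is a real polynomial of degree at most $d$ in $N$ variables.

**(F1) Cauchy and Bernstein inequalities.** Every coefficient of $F$ has modulus at most $\|F\|_\infty$. Dilating a polydisc about its center by a factor $R\ge1$ multiplies the supremum of $|F|$ by at most $R^d$. Also,
$$\|F\|_\infty\le(1+\sqrt2)^{Nd}\sup_{[-1,1]^N}|F|.$$

**(F2) Remez inequality [BG73].** For a convex body $V\subset\mathbb R^N$ and a subset $E\subset V$ of positive measure,
$$\sup_V|F|\le\big(4N|V|/|E|\big)^d\sup_E|F|.$$

**(F3) Hermite bound.** Let the variables be independent centered Gaussians with variances $\kappa_i$. If $x^e$ has coefficient $a$ in $F$ and divides no other monomial of $F$, then
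$$\mathbb EF^2\ge a^2\prod_i\kappa_i^{e_i}\,e_i!.$$
Indeed, the monic Hermite polynomial of index $e$ occurs only in the expansions of multiples of $x^e$. Its coefficient in $F$ is therefore $a$, and the bound follows from orthogonality.

**(F4) Gaussian bounds.** Uniformly over the tasks, for each fixed $\epsilon>0$ and all $k\ge1$,
$$\mathbb P(\|G_0-\Gamma\|>\epsilon)+\mathbb P(\|X^{(0)}\|^2>\epsilon n)\le Ce^{-cn},$$
$$\mathbb E\|G_0-\Gamma\|^4\le C/n^2,\qquad\big(\mathbb E\|x_{1:n}\|^k\big)^{1/k}\le C\sqrt{n+k}.$$
We have $\mathbb EG_0=\Gamma$, and each entry of $G_0$ is a quadratic form in a standard Gaussian vector, with operator norm $O(1/n)$ and Frobenius norm $O(n^{-1/2})$. The bounds on $G_0$ follow from the Hanson–Wright inequality [RV13]. The others follow by comparison with chi-square variables.
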